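\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\access}{\mathsf{Access}}

\title{A Short Proof of the Lower Bound for\\
Differentially Oblivious Connectivity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Zaheri [APPROX/RANDOM '19] proved that an
$(\epsilon,\delta)$-differentially oblivious tester for connectivity of
$n$-node graphs of maximal degree two needs $\Omega(\sqrt n/e^{2\epsilon})$
probes whenever $e^{4\epsilon}\delta<1/(16n)$. Their proof follows an adaptive
tester on two related cycles up to the first time it probes two nearby nodes.

We give a simpler proof, in which the privacy argument looks only at the
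\emph{set} of probed nodes. Reversing an arc shows that a nearby pair of
positions on a random cycle is not much more likely to be probed than any other
pair, and a small set contains few pairs. The proof is self-contained and gives
the bound $\sqrt{n-3}/(4e^{2\epsilon})$ for every $n\ge4$, under the same
assumption on $\epsilon$ and $\delta$.
\end{abstract}

\section{Introduction}

An algorithm that walks along the edges of a graph discloses those edges to
anyone who sees which addresses it reads. Encrypting the graph does not prevent
this. In the bounded degree model such walks are the basic tool of property
testing: Goldreich and Ron~\cite{GR02} use them to test connectivity with a
number of probes that does not depend on the size of the graph.

\subsection{Differential Obliviousness and Connectivity}

An algorithm is \emph{differentially oblivious}~\cite{CCMS19} if the sequence
of addresses it accesses is a differentially private function of its input.
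Beimel, Nissim, and Zaheri~\cite{BNZ19} designed several sublinear algorithms
with this guarantee, and proved that for connectivity it has a high price. By
their Theorem~4.1, a differentially oblivious tester needs
$\Omega(\sqrt n/e^{2\epsilon})$ probes, already for maximal degree two. That
theorem is the subject of this paper.

The proof in~\cite{BNZ19} has two parts. The first shows that a correct tester,
run on a random cycle, often probes a \emph{close pair}, that is, two distinct
nodes at distance at most two. The second, and longer, part shows that this
violates privacy. It builds another cycle by exchanging two random edges, and
considers an adversary who checks whether a marked pair is probed before any
other pair that is close in either cycle. Analyzing this adversary requires
the distribution of a hidden pair given the tester's history (Claim~4.4
there), followed by a separate estimate for each cycle (Claims~4.5 and~4.6).

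\subsection{This Work: Counting the Probed Pairs}

\paragraph{Privacy.}
We replace the adversary and its three claims by one count. Let
$x_0,\dots,x_{n-1}$ be a random cycle, and suppose that at most $q$ nodes are
probed. However they are chosen, the probability that both $x_0$ and $x_j$ are
probed is $O(q^2/n^2)$ \emph{on average over $j$}. Reversing the arc
$x_1,\dots,x_j$ moves $x_1$ to position $j$, changes four entries of the input,
and preserves its distribution. Privacy therefore transfers the average bound
to the adjacent pair $x_0,x_1$, and the same reversal handles $x_0,x_2$. The
order of the probes plays no role, and nothing is conditioned on the tester's
history.

\paragraph{Correctness.}
As in~\cite{BNZ19}, we compare a cycle with disjoint triangles. We do so by a
single inequality: a view without a close pair is at least $2/3$ times as
likely on the triangles as on the cycle. Adding up to three isolated nodes
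removes the assumption that $3$ divides $n$.

\subsection{Background Work}

The closest work is~\cite{BNZ19}, which contains the only earlier proof of the
theorem that we know. The cycle and triangle instances, the role of close
pairs, and the exchange of two edges all come from that proof. Our contribution
is the counting argument that replaces its analysis of the execution.
Raskhodnikova and Smith~\cite{RS06} had earlier used randomly relabeled graphs
to prove an $\Omega(\sqrt n)$ bound for non-adaptive testers. Comparing
probabilities by switching edges is standard for random regular
graphs~\cite{Wor99}, and comparing two experiments one good view at a time is
known in cryptography as the H-coefficient technique~\cite{Pat08}.
Obliviousness is due to Goldreich and Ostrovsky~\cite{GO96}, and differential
privacy to Dwork, McSherry, Nissim, and Smith~\cite{DMNS06}. Fichtenberger,
Gentle, Mukherjee, and Sen~\cite{FGMS26} recently constructed efficient private
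graph testers. Their guarantee concerns the output and not the access pattern,
so the lower bound does not apply to them.

\section{Definitions}

\subsection{Model of Computation}

A graph of maximal degree two on $V=\{1,\dots,n\}$ is stored as a \emph{table}
$f:V\times\{1,2\}\to V\cup\{0\}$. The \emph{list} $(f(v,1),f(v,2))$ holds the
neighbors of $v$ in an arbitrary order, with $0$ marking an unused entry. A
table is \emph{$\gamma$-far from connected} if more than $2\gamma n$ of its
entries must be changed to obtain a table of a connected graph.

\begin{definition}[\cite{GR02}]
A $(\beta,\gamma)$-tester for connectivity is a randomized, possibly adaptive,
algorithm that accepts each table of a connected graph with probability at
least $\beta$, and rejects each table of a graph that is $\gamma$-far from
connected with probability at least $\beta$.
\end{definition}

The tester \emph{probes} $v$ when it accesses an entry of the list of $v$, and
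we then let it see the whole list. We write $Q(f)$ for the random set of nodes
probed on input $f$. This set is determined by the sequence $\access(f)$ of
memory accesses, and its size is at most the running time.

\subsection{Differentially Oblivious Algorithms}

\begin{definition}[\cite{CCMS19,BNZ19}]
An algorithm is $(\epsilon,\delta)$-differentially oblivious if, for all
neighboring inputs $f,f'$ and every set $S$ of access sequences,
\[
\Pr[\access(f)\in S]\le e^{\epsilon}\Pr[\access(f')\in S]+\delta .
\]
\end{definition}

A \emph{switch} replaces two disjoint edges $ab,cd$ by two new edges $ac,bd$,
overwriting one entry in each of the lists of $a,b,c,d$. As in~\cite{BNZ19},
this amounts to four steps between neighboring inputs. Applying the definition
four times gives the factor $e^{4\epsilon}$ and the additive term
$(1+e^{\epsilon}+e^{2\epsilon}+e^{3\epsilon})\delta$. Hence, if $f$ and $f'$
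differ by a switch, then for every family $\mathcal S$ of subsets of $V$,
\begin{equation}\label{eq:switch}
\Pr[Q(f)\in\mathcal S]\le
e^{4\epsilon}\Pr[Q(f')\in\mathcal S]+4e^{4\epsilon}\delta .
\end{equation}

\begin{remark}
We use privacy only through~\eqref{eq:switch}, which holds under each of the
usual meanings of ``neighboring''. If inputs are arbitrary tables and neighbors
differ in one entry, or in one list, overwrite the four entries one by one. If
inputs must be graphs and neighbors differ in one edge, or in the edges at one
node, delete the two old edges and then insert the two new ones. No degree
exceeds two along the way.
\end{remark}

\section{The Lower Bound on Testing Connectivity}

\begin{theorem}[{\cite[Theorem~4.1]{BNZ19}}, with an explicit constant]
\label{thm:main}
Let $n\ge4$, and let $\epsilon,\delta\ge0$ satisfy
$e^{4\epsilon}\delta\le1/(16n)$. If an $(\epsilon,\delta)$-differentially
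oblivious $(3/4,1/3)$-tester for connectivity of $n$-node graphs of maximal
degree two always probes at most $q$ nodes, then
\[
q\ge\frac{\sqrt{n-3}}{4e^{2\epsilon}} .
\]
In particular, its running time is $\Omega(\sqrt n/e^{2\epsilon})$.
\end{theorem}

\begin{proof}
Since $n/9\ge\sqrt{n-3}/4$, we may assume that $q\le n/9$. Choose uniformly a
pair $(x,C)$, where $x=(x_0,\dots,x_{n-1})$ is an ordering of $V$ and $C$ is
one of the $2^n$ tables of the cycle $x_0x_1\cdots x_{n-1}x_0$. Let $Q=Q(C)$,
and let $p$ be the probability that $Q$ contains a close pair of $C$. Privacy
bounds $p$ from above, and correctness bounds it from below.

\begin{claim}\label{cl:privacy}
$\displaystyle p\le \frac{2e^{4\epsilon}q^2}{n-3}+4ne^{4\epsilon}\delta$.
\end{claim}

\begin{proof}
For $2\le j\le n-2$, let
\[
p_j=\Pr\bigl[\,x_0\in Q\text{ and }Q\cap\{x_{j-1},x_j\}\ne\emptyset\,\bigr].
\]
Rotating $x$ preserves the distribution of $(x,C)$. Thus $p\le np_2$ by the
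union bound, and $\Pr[x_0\in Q]\le q/n$. The set $Q$ meets at most $2q$ of the
pairs $\{x_{j-1},x_j\}$, so
\[
\sum_{j=2}^{n-2}p_j\le 2q\Pr[x_0\in Q]\le\frac{2q^2}{n}.
\]
Fix $j$ with $p_j\le 2q^2/(n(n-3))$.

Obtain $x'$ from $x$ by reversing $x_1,\dots,x_j$, and obtain $C'$ from $C$ by
switching $x_0x_1,\,x_jx_{j+1}$ to $x_0x_j,\,x_1x_{j+1}$. The map
$(x,C)\mapsto(x',C')$ is its own inverse, so $(x',C')$ is also uniform.
Moreover, $x'_0=x_0$ and $\{x'_{j-1},x'_j\}=\{x_1,x_2\}$. For each $(x,C)$,
apply~\eqref{eq:switch} to $C$, $C'$, and the family of sets that contain $x_0$
and meet $\{x_1,x_2\}$. Averaging over $(x,C)$ gives
$p_2\le e^{4\epsilon}p_j+4e^{4\epsilon}\delta$, and the claim follows from
$p\le np_2$.
\end{proof}

\begin{claim}\label{cl:correctness}
$p\ge3/8$.
\end{claim}

\begin{proof}
Write $n=3t+r$ with $r\in\{1,2,3\}$, and let $T$ be uniform among the tables of
graphs that consist of $t$ triangles and $r$ isolated nodes. To make $T$
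connected one must remove an edge from each triangle and give each isolated
node a neighbor. This changes at least $2t+r>2n/3$ entries, so the tester
accepts $T$ with probability at most $1/4$.

Fix the tester's coins. Its \emph{view} is the sequence $v_1,\dots,v_k$ of
distinct nodes it probes, together with their lists. A possible view determines
the output, and it occurs exactly when the input has these $k$ lists. Call a
view \emph{scattered} if the probed nodes and their list entries are $3k$
distinct nodes. On $C$, the view is scattered exactly when $Q$ contains no
close pair.

Take a scattered view that can occur on $C$. For $0\le i<k$, condition each of
$C$ and $T$ on the first $i$ lists of this view, and let $U$ be the set of
$n-3i$ nodes that have not yet appeared. Then $v_{i+1}\in U$, and its
prescribed list is an ordered pair of two other nodes of $U$. Both conditional
distributions are invariant under renaming the nodes of $U$, so under each of
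them all such pairs are equally likely. For $C$ their total probability is at
most $1$. For $T$ it is $1-r/(n-3i)$, the probability that $v_{i+1}$ is not
isolated, because $U$ is a union of components. Multiplying over $i$,
\[
\frac{\Pr[\text{the view occurs on }T]}{\Pr[\text{the view occurs on }C]}
\ \ge\ \prod_{i=0}^{k-1}\frac{n-3i-3}{n-3i}
\ =\ \frac{n-3k}{n}\ \ge\ \frac23 .
\]
Summing over the accepting scattered views and averaging over the coins, the
probability that the tester accepts $C$ with a scattered view is at most
$\frac32\cdot\frac14=\frac38$. It accepts $C$ with probability at least
$\frac34$, so $p\ge\frac38$.
\end{proof}

Claims~\ref{cl:privacy} and~\ref{cl:correctness}, together with
$4ne^{4\epsilon}\delta\le1/4$, give
\[
\frac38\le\frac{2e^{4\epsilon}q^2}{n-3}+\frac14 ,
\]
that is, $q^2\ge(n-3)/(16e^{4\epsilon})$.
\end{proof}

\end{document}
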